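\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of the Sharp Error Bound\\ for Batch Elimination in Functional Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the main theorem of Tran-Thanh and Yu, which bounds the error probability of Batch Elimination in functional bandits.
We prove in one paragraph that, with $K$ arms and $R$ eliminating rounds, this probability is at most $K-1+R$ times the deviation bound of a single estimate.
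We also show that this factor is optimal for every elimination schedule.
It follows that the original theorem is false as stated for some schedules.
Our bound implies it for every schedule for which it is true, including those of Successive Rejects and Sequential Halving.
\end{abstract}

\section{Introduction}

\noindent
In fixed-budget best-arm identification, a learner draws $T$ samples from $K$ unknown distributions, or arms, and then names the arm it believes to be best.
Arms are usually ranked by their means.
\citet{TY14} rank them by an arbitrary functional, such as a risk measure or an entropy, and require only an estimator whose one-sided error after $n$ samples reaches $x$ with probability at most $Q(n,x)$.
Their algorithm, Batch Elimination, discards arms in rounds according to a schedule fixed in advance.
Their main result (Theorem~3 of that paper) states that, for every schedule, the probability $e_r(T)$ of a wrong recommendation satisfies
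\begin{equation}\label{eq:TY}
e_r(T)\leq 2(H-K+1)\,q,
\qquad\text{where}\quad
q\triangleq Q\Big(\frac{T-H}{H},\frac d2\Big).
\end{equation}
Here $d$ is the gap between the two best arms, and $H$ is the number of arms in play, summed over the rounds.

No proof of \eqref{eq:TY} in this generality is possible.
With a single round we have $H=K$, so the bound is $2q$ however many arms compete, and this fails even for sample means of rewards in $[0,1]$ (Section~\ref{sec:mean}).
The most one can ask for is a proof that covers every schedule for which \eqref{eq:TY} is valid.

We give such a proof.
Let $R$ be the number of rounds that discard at least one arm.
Section~\ref{sec:analysis} shows, without auxiliary lemmas, that every schedule satisfies
\[
e_r(T)\leq (K-1+R)\,q .
\]
The idea is that the suboptimal arms contribute a different tail probability of the \emph{same} binomial variable in each of these rounds, and the tails of a binomial variable add up to its mean.
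Section~\ref{sec:tight} shows that the factor $K-1+R$ cannot be lowered for any schedule, so no valid case of \eqref{eq:TY} is left out.
That section is not needed for the upper bound.

\section{Related work}

\noindent
The closest work is \citep{TY14}, from which we take the model, the algorithm and the notation.
The argument there has three stages: a lemma on misordering two arms, a lemma on losing the best arm in a round given that it has survived so far, and a sum over rounds.
The second lemma is incorrect.
Its union bound treats the competitors that displace the best arm as fixed, although the samples determine which they are.

Batch Elimination is modelled on Successive Rejects \citep{ABM10} and Sequential Halving \citep{KKS13}.
General schedules are analysed for means by \citet{SNT17}, whose prefactor is the number of rounds times the size of the largest batch, and for combinations of mean and conditional value-at-risk by \citet{KNJ20}.
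\citet{KK26} optimise the phase lengths of Successive Rejects for Gaussian rewards.
These works treat particular estimators and exploit the individual gaps.
Our bound, like \eqref{eq:TY}, allows an arbitrary $Q$ and uses only the smallest gap.

Several of our ingredients are standard.
Drawing all rewards in advance is a textbook device \citep{LS20}.
Separating arms at half the gap appears in \citep{EMM02} and in the first lemma of \citep{TY14}.
Counting the arms that overtake the best one goes back to the analyses of Median Elimination \citep{EMM02} and Sequential Halving \citep{KKS13}, which apply Markov's inequality in each round; see \citep{ZSSJ23} for a finer analysis of halving.
The step we add is to dominate the counts of all rounds by one binomial variable and to sum its tails.
We know of no earlier use of this step for arm elimination, and of no earlier correction of \eqref{eq:TY}.

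\section{The Functional Bandit Model}

\noindent
There are $K\geq2$ arms.
The $t$-th pull of arm $i$ returns a reward $X^i_t$ with distribution $F_i$, and all rewards are independent.
A functional $G$ gives arm $i$ the value $G_i=G(F_i)$, and a unique arm $i^*$ has the largest value.
We write
\[
\gamma_i=G_{i^*}-G_i,\qquad
d=\min_{i\neq i^*}\gamma_i>0,\qquad
\gamma_{\max}=\max_i\gamma_i .
\]
A policy that outputs arm $i^+(T)$ after at most $T$ pulls has recommendation error $e_r(T)=\P(i^+(T)\neq i^*)$ and regret $r(T)=\E[\gamma_{i^+(T)}]$.

Let $\hat G_i(n)$ be the estimate of $G_i$ computed from $X^i_1,\dots,X^i_n$.
We regard all rewards as drawn in advance, so $\hat G_i(n)$ is defined whether or not the policy pulls arm $i$ that often.

\subsection{The Batch Elimination Algorithm}

\noindent
A \emph{schedule} is a list of non-negative integers $x_1,\dots,x_L$ with sum $K-1$.
Let $s_l=K-x_1-\dots-x_l$, so that $s_0=K$ and $s_L=1$, and set
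\[
H=\sum_{l=1}^{L}s_{l-1}=LK-\sum_{l=1}^{L}x_l(L-l),
\qquad
m=\Big\lfloor\frac TH\Big\rfloor .
\]
We assume $T\geq H$, since otherwise no arm is pulled.
In round $l=1,\dots,L$, the algorithm takes $m$ more samples from each surviving arm.
It then discards the $x_l$ surviving arms with the lowest estimates $\hat G_i(lm)$, breaking ties arbitrarily.
This leaves $s_l$ arms, and the one left after round $L$ is recommended.

We call round $l$ \emph{eliminating} if $x_l>0$, and let $R\leq\min\{L,K-1\}$ be the number of such rounds.

\section{Performance Analysis}\label{sec:analysis}

\noindent
The only hypothesis on the estimators is that of \citet{TY14}.

\begin{definition}[Q-efficiency]
Let $Q(n,x)$ be non-increasing in each of the real variables $n\geq0$ and $x>0$.
The estimators are \emph{Q-efficient} if, for every arm $i$, integer $n\geq1$ and real $x>0$,
\[
\P\big(\hat G_i(n)\geq G_i+x\big)\leq Q(n,x)
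\quad\text{and}\quad
\P\big(\hat G_i(n)\leq G_i-x\big)\leq Q(n,x).
\]
\end{definition}

\noindent
With $q$ as in \eqref{eq:TY}, we have the following.

\begin{theorem}[Main result]\label{thm:main}
If the estimators are Q-efficient, then for every schedule
\[
e_r(T)\leq(K-1+R)\,q .
\]
\end{theorem}

\begin{corollary}[The bound of Tran-Thanh and Yu]\label{cor:TY}
If the estimators are Q-efficient, then \eqref{eq:TY} holds for every schedule with
\begin{equation}\label{eq:cond}
K-1+R\leq2(H-K+1).
\end{equation}
This includes every schedule in which no round discards more than half of the surviving arms.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $q\leq1$.
Let $\theta=G_{i^*}-d/2$, and let $N_l$ count the arms $i\neq i^*$, surviving or not, with $\hat G_i(lm)\geq\theta$.
These $K-1$ events are independent, and each has probability at most $Q(lm,d/2)\leq q$.
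Hence $N_l$ is stochastically dominated by $B\sim\mathrm{Binomial}(K-1,q)$.
If round $l$ discards $i^*$, then either $\hat G_{i^*}(lm)\leq\theta$, an event of probability at most $q$, or all $s_l$ arms that are kept have estimates above $\theta$, so that $N_l\geq s_l$.
The $R$ eliminating rounds have distinct values $s_l\geq1$, and therefore
\[
e_r(T)\leq\sum_{l:\,x_l>0}\big(q+\P(B\geq s_l)\big)
\leq Rq+\sum_{s\geq1}\P(B\geq s).
\]
The last sum equals $\E B=(K-1)q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:TY}]
The first claim is immediate.
If $x_l\leq s_l$ for all $l$, then $K-1+R\leq2(K-1)=2\sum_{l=1}^Lx_l\leq2\sum_{l=1}^Ls_l=2(H-K+1)$.
\end{proof}

\begin{remark}[Reuse of samples]
The proof never conditions on which arms survive, and it assumes nothing about the dependence between rounds.
It therefore applies equally if each round computes its estimates from its own $m$ samples only.
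\end{remark}

\noindent
The sample complexity and regret bounds that \citet{TY14} derive from \eqref{eq:TY} hold for all schedules once the factor is replaced.

\begin{corollary}[Sample complexity and regret]\label{cor:regret}
Let the estimators be Q-efficient, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $n_0\geq0$ satisfies $Q(n_0,d/2)\leq\delta/(K-1+R)$ and $T\geq H(n_0+1)$, then $e_r(T)\leq\delta$.
\item[(b)] The regret satisfies $r(T)\leq\gamma_{\max}(K-1+R)q$.
\item[(c)] With probability at least $1-\delta$, we have $\gamma_{i^+(T)}\leq\gamma_{\max}(K-1+R)q/\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, using $q\leq Q(n_0,d/2)$ for (a) and $r(T)\leq\gamma_{\max}e_r(T)$ for (b).
Markov's inequality and (b) give (c).
\end{proof}

We close the section by comparing our proof with the usual pairwise one, that of \citet{ABM10}.
If round $l$ discards $i^*$, then any fixed set of $K-s_l$ suboptimal arms contains an arm that is kept.
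Each fixed arm is misordered with $i^*$ with probability at most $2q$, so a union bound gives the factor $2\sum_{l:\,x_l>0}(K-s_l)$.
For the two classical schedules, the factors multiplying $q$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Schedule & Pairwise argument & Bound \eqref{eq:TY} & Theorem~\ref{thm:main}\\
\hline
One arm per round & $K(K-1)$ & $K(K-1)$ & $2(K-1)$\\
Halving, $K=2^L$ & $2(LK-K+1)$ & $2(K-1)$ & $K-1+L$\\
\hline
\end{tabular}
\end{center}
For halving, the pairwise argument thus misses \eqref{eq:TY} by a factor of order $\log K$.
Counting against a single threshold removes both the pairwise step and this loss.

\section{Tightness for the Mean Functional}\label{sec:tight}

\noindent
This section shows that condition \eqref{eq:cond} is necessary, even when $G$ is the mean.

\subsection{The Sample Mean}\label{sec:mean}

\noindent
For rewards in $[0,1]$, the mean of $n$ samples deviates from its expectation by at least $x$ in a given direction with probability at most $e^{-2nx^2}$ \citep{Hoe63}.
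It is therefore Q-efficient with $Q(n,x)=e^{-nx^2}$, the choice made in \citep{TY14}.

Let the best arm always return $3/4$, and let the other $K-1=4^{33}$ arms be Bernoulli with mean $1/4$, so that $d=1/2$.
Take $L=1$, $x_1=K-1$ and $T=33K$.
Then $H=K$ and $m=33$, and \eqref{eq:TY} claims that
\[
e_r(T)\leq2Q(32,1/4)=2e^{-2}<0.28 .
\]
But the algorithm errs whenever some Bernoulli arm returns $33$ ones, so
\[
e_r(T)\geq1-(1-4^{-33})^{4^{33}}\geq1-e^{-1}>0.63 .
\]
This contradicts both Theorem~3 and Lemma~2 of \citep{TY14}.

\subsection{General Q-efficient Estimators}

\noindent
Over all Q-efficient estimators, Theorem~\ref{thm:main} gives the best factor for each schedule.
The following result is proved in the appendix.

\begin{theorem}[Optimal factor]\label{thm:tight}
Fix $K$, a schedule, a budget $T\geq H$ and a number $c<K-1+R$.
There are reward distributions, a strictly decreasing function $Q$ and a Q-efficient estimator of the mean for which $e_r(T)>cq$.
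\end{theorem}

\noindent
If \eqref{eq:cond} fails, we may take $c=2(H-K+1)$.
Together with Corollary~\ref{cor:TY}, this gives the exact range of the original theorem.

\begin{corollary}[Exact range]
For a given schedule and budget $T\geq H$, the bound \eqref{eq:TY} holds for all instances with Q-efficient estimators if and only if \eqref{eq:cond} holds.
\end{corollary}

\section{Conclusions}

\noindent
One threshold and the tail-sum formula for a binomial mean bound the error of Batch Elimination by $(K-1+R)q$.
This proves the theorem of \citet{TY14} for every schedule for which it is true, and gives the optimal replacement for all other schedules.

The estimator in Theorem~\ref{thm:tight} is built to err in prescribed rounds, and its $Q$ is nearly constant over the sample sizes in use.
Better bounds are therefore possible for particular estimators, or by using the decay of $Q$ from round to round and the individual gaps.

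\appendix

\section{Appendix: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $l_1<\dots<l_R$ be the eliminating rounds, and let $0<\eps<1/R$.
Let arm $i^*$ be uniform on $[1,2)$ and all other arms uniform on $[0,1)$.
The means are $3/2$ and $1/2$, so $d=1$.
Every arm uses the estimator
\[
\hat G_i(n)=\lfloor X^i_1\rfloor+\tfrac12+\eta(X^i_1,n)=G_i+\eta(X^i_1,n),
\]
where
\[
\eta(y,n)=
\begin{cases}
1/2 & \text{if } y\in[0,\eps) \text{ and } n<l_Rm,\\
2 & \text{if } y\in[0,\eps) \text{ and } n=l_Rm,\\
-2 & \text{if } y-1\in[(j-1)\eps,j\eps) \text{ and } n=l_jm \text{ for some } 1\leq j\leq R,\\
0 & \text{otherwise.}
\end{cases}
\]
For each arm and each $n$, the estimation error is non-zero with probability at most $\eps$.
It never exceeds $2$ in absolute value, and it vanishes for $n>Lm$.
The estimator is therefore Q-efficient with
\[
Q(n,x)=\eps\exp\{\eps(Lm+2-n-x)\},
\]
which is positive, strictly decreasing in both variables, and at least $\eps$ when $n\leq Lm$ and $x\leq2$.
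As $\eps\to0$, we have $q=\eps+O(\eps^2)$.

Call an arm \emph{exceptional} if its first reward lies in $[0,\eps)\cup[1,1+R\eps)$.
Arms are exceptional independently, with probability $R\eps$ for $i^*$ and $\eps$ for each other arm.
The algorithm errs whenever exactly one arm is exceptional:
\begin{itemize}
\item Suppose this arm is $i^*$.
Then in some round $l_j$ its estimate is $-1/2$, while all others are $1/2$.
So it does not survive that round.
\item Suppose this arm is $i\neq i^*$.
In each round before $l_R$ its estimate is $1$, below the estimate $3/2$ of $i^*$ and above the estimate $1/2$ of every other arm.
These rounds keep at least two arms, so $i$ survives them.
In round $l_R$ its estimate $5/2$ is the largest, and it is the only arm kept.
\end{itemize}
Hence
\begin{align*}
e_r(T)&\geq R\eps(1-\eps)^{K-1}+(K-1)\eps(1-\eps)^{K-2}(1-R\eps)\\
&=(K-1+R)\eps+O(\eps^2),
\end{align*}
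which exceeds $cq$ for all sufficiently small $\eps$.
\end{proof}

\end{document}
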